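# Security in Data Bases: A Short Proof of Reiss's Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A user knows ℓ values in a data base of real numbers and may ask for the means of sets of at least k records, any two sets sharing at most r records. Reiss showed that at least (2k − (ℓ+1))/r queries are needed to learn a new value, apart from the trivial case in which a single query reveals one. A short, self-contained proof is given in which one covering inequality is used twice and the results are added. The same inequality gives the exact number of queries needed when ℓ ≤ min(r, k − 2) and the data base is large enough.

## 1. Introduction

A data base that releases only averages can still give away an individual entry, since the answers to several harmless questions may be combined. One defense is to require that every question concern many records and that no two questions have many records in common. The worth of this defense is measured by the number of questions it takes to defeat it. Dobkin, Jones and Lipton [1] introduced this measure, and Reiss [2, Theorem 1] proved a lower bound for it that is attained in infinitely many cases.

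This paper gives a simpler proof of Reiss's bound. As in the earlier work, a successful attack is viewed as a linear combination of queries. The simplification comes from sorting the records, as well as the queries, by the sign of their coefficients in that combination.

## 2. An Example

Consider six records with values d₁, …, d₆, of which d₂ is known. Queries must have three records, and two queries may share at most one. Figure 1 shows how four sums reveal d₁, in agreement with an upper bound of [1].

| Query | Records | Coefficient |
|---|---|---|
| Q₁ | 1, 3, 4 | +1 |
| Q₂ | 1, 5, 6 | +1 |
| Q₃ | 2, 3, 5 | −1 |
| Q₄ | 2, 4, 6 | −1 |

*Figure 1: Four sums that combine to 2d₁ − 2d₂.*

In the added query Q₁, record 1 survives with a positive coefficient, and the other records are cancelled by subtracted queries. In the subtracted query Q₃, record 2 survives with a negative coefficient, and the other records are cancelled by added queries. No record can survive with both signs. The proof in section 4 is this observation in general form.

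## 3. The Model

Fix integers k, r ≥ 1 and 0 ≤ ℓ < n. A *data base* assigns real values d₁, …, dₙ to the records 1, …, n. The values of ℓ records are *known* in advance, and the other records are *unknown*. A *query* is a nonempty set of records. Its response is the mean of their values or, equivalently, their sum.

**Definition:** A sequence of queries *compromises* a data base if there is an unknown record u whose value is the same in all data bases having the given known values and the given responses.

**Definition:** S(n,k,r,ℓ) is the least length of a compromising sequence in which each query has exactly k records and any two share at most r. S′(n,k,r,ℓ) is defined in the same way with queries of at least k records. The value is ∞ if there is no such sequence.

These are the security measures of [2]. Clearly S ≥ S′.

## 4. The Lower Bound

Dobkin, Jones and Lipton [1] obtained the lower bound 1 + (k − (ℓ+1))/r, and Reiss [2] improved it to (2k − (ℓ+1))/r. From Reiss we take the passage to a linear combination and the division of the queries by sign.

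The closest other argument we know is that of Xia, Liu, Jiang and Zheng [3, Theorem 1]. They show that a real linear dependence among 0–1 vectors of weight at least k, with pairwise inner products at most r, involves at least 2k/r vectors. They do so by covering a vector of one sign with the vectors of the other sign, and we use that step too. Their theorem concerns combinations that vanish everywhere. Applied here after deleting the known records and the compromised one, it yields only (2k − 2(ℓ+1))/r.

**Theorem 1:** *Suppose that queries Q₁, …, Qₜ, each having at least k records and any two sharing at most r, compromise a data base with ℓ known records. Then either one of them compromises it alone, or*

$$t\ \ge\ \frac{2k-(\ell+1)}{r}.$$

*In particular, for ℓ ≤ k − 2,*

$$S(n,k,r,\ell)\ \ge\ S'(n,k,r,\ell)\ \ge\ \frac{2k-(\ell+1)}{r}.$$

**Proof:** Let u be the compromised record, and let V be the span of the indicator vectors of the queries, restricted to the unknown records. Adding any z ∈ V^⊥ to the unknown values changes no response, so z(u) = 0. Thus the unit vector at u lies in (V^⊥)^⊥ = V. That is, some combination

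$$f=\sum_{i=1}^{t}\alpha_i\,\mathbf 1_{Q_i}$$

equals 1 at u and 0 at every other unknown record. Among all n records, let f be positive at a records and negative at b records. Then a + b ≤ ℓ + 1.

Call Qᵢ *positive* if αᵢ > 0 and *negative* if αᵢ < 0, and let there be p positive and q negative queries. Since f(u) > 0, some positive query A contains u. Unless A compromises the data base alone, it contains a second unknown record. As f vanishes there, a negative query B exists.

Every record of A either has f > 0 or lies in a negative query, and each negative query meets A in at most r records. The same holds for B with the signs reversed. Hence

$$k\le a+qr,\qquad k\le b+pr. \tag{1}$$

Adding gives 2k ≤ (ℓ + 1) + tr.

Finally, if ℓ ≤ k − 2, every query has at least two unknown records and so cannot compromise the data base alone. ∎

The condition ℓ ≤ k − 2 is not displayed in Reiss's statement, but it only removes a degenerate case. If ℓ ≥ k − 1, a query made of k − 1 known records and one unknown record shows that S = S′ = 1. The inequality is then either trivial or false; it is false, for instance, when k = 3, r = 1 and ℓ = 2.

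The proof in [2] also works with two queries of opposite sign. It sorts their records using five counts L1, …, L5, bounds the number of further queries of each sign, and eliminates the counts by means of the relations L1 + L2 + L3 ≤ ℓ and L5 ≤ L3 + L4 + L5 ≤ r. Two choices make this classification unnecessary. First, B is counted as just one of the negative queries meeting A, and conversely, so A ∩ B needs no separate treatment. Second, a known or compromised record is counted in a or in b according to the sign of f. It is therefore counted at most once in a + b, whichever queries contain it.

## 5. A Special Case

This section is not needed for Theorem 1. For ℓ ≤ 2r − 1 and large n, Reiss [2, Theorem 5] gave an upper bound for S′ within one query of the lower bound, and he asked whether that result is optimal. Keeping the two inequalities in (1) separate determines S′ when few records are known. The upper bound below uses a rectangular layout of the kind found in [1] and [2].

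**Theorem 2:** *Write k = mr + s with integers m ≥ 0 and 1 ≤ s ≤ r. If ℓ + 1 < min(k, r + 2s) and n ≥ r(m+1)² + ℓ + 1, then*

$$S'(n,k,r,\ell)=\begin{cases}2m+2&\text{if }\ \ell+1<s,\\ 2m+1&\text{if }\ s\le \ell+1<2s,\\ 2m&\text{if }\ 2s\le \ell+1.\end{cases}$$

*The condition on ℓ holds whenever ℓ ≤ min(r, k − 2).*

**Proof:** Consider an allowed compromising sequence of length t. In the first case a, b < s, so (1) forces p, q ≥ m + 1. In the other two cases Theorem 1 gives tr ≥ 2mr + 2s − (ℓ+1). This exceeds 2mr in the second case and (2m − 1)r in the third. The lower bounds follow.

For the upper bounds choose (p, q, a, b) in the three cases to be

$$(m+1,\ m+1,\ 1,\ 0),\qquad (m+1,\ m,\ s,\ 0),\qquad (m,\ m,\ s,\ s).$$

Each choice satisfies (1), a + b ≤ ℓ + 1 and a, b ≤ r. Also p, q ≥ 1, since s ≤ ℓ + 1 < k implies m ≥ 1.

Take disjoint sets X and Y of a and b records, all known except for one record u ∈ X. From the other unknown records form a p × q array of disjoint blocks of r records each. For each row, query X together with the blocks of that row. For each column, query Y together with the blocks of that column.

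By (1), each of these p + q queries has at least k records. Any two meet in X, in Y or in one block, and so in at most r records. The total of the row sums minus the total of the column sums is

$$p\sum_{x\in X}d_x-q\sum_{y\in Y}d_y,$$

which determines the value of u. ∎

For example, S′(n,5,3,0) = 4 for n ≥ 13, while the bound of Theorem 1 is 3. The one additional query is therefore sometimes necessary.

## 6. Summary

Outside the case where a single query suffices, Reiss's bound is the sum of two symmetric inequalities, one for a positive query and one for a negative query. In section 4 we obtained both from the same covering observation, with no classification of the records the two queries share. In section 5 we showed that, for queries of at least k records and large n, they give the exact security measure in a range that includes ℓ ≤ min(r, k − 2). The exact value for queries of exactly k records is not determined here.
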